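\documentclass[11pt]{article}
\usepackage[left=24mm,right=24mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\hilbert}{\mathbb{H}}
\newcommand{\hs}{\mathcal{S}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the optimal rate of convergence for the autocorrelation operator
in heavy-tailed functional autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for the autocorrelation operator of an autoregressive Hilbertian process whose innovations may have infinite variance, so that autocovariances need not exist. The bounds match up to constants. They cover symmetric innovations of any tail index $\kappa\in(0,2]$ and source conditions of any order $\beta>0$, with or without spectral decay. Two phenomena emerge. First, heavy tails make this ill-posed problem polynomially easier. For $\beta=1$ and no spectral assumption, the optimal squared error is $n^{-1/2}$ under finite variance, $n^{-4/5}$ under Cauchy tails, and $n^{-1}$ for $\kappa\le 2/3$. With spectral decay it can be smaller than $n^{-1}$. Second, the problem itself saturates: no estimator can exploit regularity beyond $\beta=(2+\kappa)/(4-2\kappa)$, although it could if the scatter operator of the process were known. The rates are attained by solving a fixed number of convex Tikhonov problems.
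\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G08; secondary 62M10, 62C20, 62G32.\\
\textbf{Keywords:} functional time series, infinite variance, minimax rate, saturation, source condition, Tikhonov regularization.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Throughout, $\hilbert$ is an infinite-dimensional separable Hilbert space over the reals. Its inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ stands for the norm of a bounded operator.

We observe $X_1,\dots,X_n$ from the stationary ARH(1) process
\begin{equation}\label{model}
X_t=\rho X_{t-1}+\varepsilon_t=\sum_{j\ge0}\rho^j\varepsilon_{t-j},\qquad t\in\mathbb Z,
\end{equation}
where $\sum_{j\ge0}\|\rho^j\|_\infty^2<\infty$ and the innovations $\varepsilon_t$ are i.i.d.\ in $\hilbert$. The standard reference is \cite{bosq}. The series converges as soon as $\|\varepsilon_0\|$ has a moment of some positive order. The target is the autocorrelation operator $\rho$.

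When second moments exist, the lag 0 and lag 1 autocovariances satisfy $\sR_1=\rho\sR_0$. One then estimates both and regularizes the inversion of $\sR_0$, classically by spectral truncation \cite{bosq,guillas}. Caponera and Panaretos \cite{CP} used Tikhonov regularization and replaced assumptions on the spectrum by the source condition $\rho=w\sR_0$. They showed that any rate for the autocovariances yields a rate for $\rho$. For fully observed curves with four moments, their bound on the squared error is $n^{-1/4}$. Zhao \cite{zhao} obtains $n^{-\beta/(\beta+1)}$ when $\rho=w\sR_0^\beta$ with $\beta\le1$; see also \cite{MMS} for operator regression. Mas and Roche \cite{MR} prove matching upper and lower bounds for the prediction error. These rates all rely on at least four moments, and the route through autocovariances suggests that heavier tails can only do harm.

For scalar autoregressions the opposite has long been known. With innovations of tail index $\kappa<2$, least squares converges faster than $n^{-1/2}$ \cite{HK,DR}, and M-estimators converge at rate $n^{-1/\kappa}$ \cite{DKL}. The reason is that one enormous shock reveals the coefficient almost exactly. In a Hilbert space, such a shock reveals $\rho$ in only one of infinitely many directions. Heavy-tailed functional data have been studied from the viewpoints of extremal dependence \cite{MS} and principal components \cite{KK}, but to our knowledge the optimal rate for $\rho$ was not known for any $\kappa<2$.

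Our aim is to find this rate (Section \ref{sec:results}). The answer has a simple interpretation. Resolving $k$ directions takes $k$ shocks, and the $k$-th largest shock has size $(n/k)^{1/\kappa}$. The usual variance term $k/n$ is therefore replaced by $(k/n)^{2/\kappa}$. On the other hand, a source condition refers to unknown eigenfunctions, and large shocks are no more informative about these than small ones. The cost of learning them is negligible under finite variance. Under infinite variance it can dominate, and it caps the regularity that can be used. Saturation, usually a defect of a regularization method, thus becomes a property of the statistical problem.

The upper bound draws on the small-ball method of \cite{mendelson}, on its use over blocks of a trajectory in \cite{simchowitz}, and on relative perturbation bounds in the spirit of \cite{JW}. Its one non-classical external ingredient is a covariance estimation bound from \cite{AZ}. The lower bound combines Fano's inequality with the capacity bound for a Gaussian channel \cite{CT}.

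\paragraph{Additional notation}
We write $u\otimes v$ for the operator $f\mapsto\langle f,v\rangle u$, and $u^{\otimes2}=u\otimes u$. The $p$-Schatten norm is $\|\cdot\|_p$, and $\hs$ is the Hilbert--Schmidt class, with inner product $\langle\cdot,\cdot\rangle_2$. Inequalities between self-adjoint operators refer to quadratic forms. For a compact $\sQ\ge0$, the eigenvalues are $\lambda_1(\sQ)\ge\lambda_2(\sQ)\ge\cdots$, and $\sQ_\alpha=\sQ+\alpha I$. The projection onto the unit ball is $\psi(y)=y/\max(1,\|y\|)$; it is $1$-Lipschitz. The symbol $\asymp$ denotes two-sided bounds up to constants.

\section{Results}\label{sec:results}

We describe the tails through a fixed random variable $\xi\ge1$ and the function
\[
h(x)=\E\min(1,\xi^2/x^2),\qquad x>0.
\]
We assume that $h$ is regularly varying at infinity with index $-\kappa$, where $0<\kappa\le2$. For instance, $h(x)\asymp x^{-\kappa}$ on $[1,\infty)$ if $\Prob(\xi>x)\asymp x^{-\kappa}$ with $\kappa<2$, and $h(x)\asymp x^{-2}$ if $\E\xi^2<\infty$. The function $h$ is continuous and nonincreasing, $h(1)=1$, and
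\begin{equation}\label{doubling}
\min(1,y^2)\,h(x)\le h(x/y)\le\max(1,y^2)\,h(x),\qquad x,y>0 .
\end{equation}
In place of the covariances of $\varepsilon_0$ and $X_0$ we use the \emph{scatter operators}
\[
\sC=\E\,\psi(\varepsilon_0)^{\otimes2},\qquad \sR=\sum_{j\ge0}\rho^j\sC\rho^{*j}.
\]
They always exist, $\tr\sC\le1$, and $\sC\le\sR$. Fix $\beta>0$, $a\ge1$ and $L\ge1$.

\begin{condition}[Tail condition]\label{c:tail}
The law of $\varepsilon_0$ is symmetric and, for all $x\ge1$ and $u\in\hilbert$,
\[
\frac{h(x)}{L}\langle\sC u,u\rangle\le\E\langle\psi(\varepsilon_0/x),u\rangle^2\le Lh(x)\langle\sC u,u\rangle,
\qquad
\E\langle\psi(\varepsilon_0/x),u\rangle^6\le Lh(x)\langle\sC u,u\rangle^3 .
\]
\end{condition}

In words, large and moderate shocks are spread over directions in comparable ways. In the next condition, $\sQ$ stands for either $\sR$ or $\sC$. The choice is made once, and all results hold for both choices.

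\begin{condition}[Source condition]\label{c:source}
$\sum_{j\ge0}\|\rho^j\|_\infty^2\le L$, and $\rho=w\sQ^\beta$ for some $w$ with $\|w\|_2\le L$.
\end{condition}

\begin{condition}[Optional spectral decay]\label{c:decay}
$\sum_{j>i}\lambda_j(\sC)\le L(i+1)^{1-a}$ for all integers $i\ge0$.
\end{condition}

We denote by $\mathcal M$ the class of models \eqref{model} satisfying these three conditions.

\begin{remark}
Condition \ref{c:decay} is automatic for $a=1$. This is the setting of \cite{CP}, where no spectral decay is assumed. For $a>1$ it amounts to $\lambda_j(\sC)=O(j^{-a})$. No lower bounds on eigenvalues or their gaps are needed.
\end{remark}

The rate is defined by the following balance. Let
\begin{equation}\label{balance}
\delta(i)^2=i^{-2a\beta}+\frac{i^{1-a}}n,\qquad
k=\min\Big\{i\ge1:\ n\,h\big(i^{a/2}/\delta(i)\big)\le i\Big\},
\end{equation}
and put $\alpha=k^{-a}$ and $\delta=\delta(k)$. The dependence on $n$ is suppressed.

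We now construct the estimator. It involves two tuning constants, $K\in\mathbb N$ and $K'>0$. Set
\[
l_*=\lfloor2\beta\rfloor,\qquad n_0=\lfloor n/(l_*+1)\rfloor,\qquad B=e^{\sqrt{\log n}},\qquad J=\lceil\log^2n\rceil,
\]
and split time into the segments $\mathcal I_l=\{ln_0+1,\dots,(l+1)n_0\}$, $0\le l\le l_*$.

The segment $\mathcal I_0$ provides the loss function. Let $N=Kk$ and $m=\lfloor(n_0-1)/(2N)\rfloor$, and choose $\tau$ with $mh(\tau)=1$. Among the times $1,1+m,\dots,1+(2N-1)m$, let $t_1<\dots<t_N$ be the first $N$ at which $\|X_t\|\le B$. We follow the process for $m$ steps from each $t_i$, stopping if its norm exceeds $\tau$:
\[
\mathcal T=\Big\{t_i+j:\ 1\le i\le N,\ 0\le j<m,\ \max_{0\le q\le j}\|X_{t_i+q}\|\le\tau\Big\}.
\]
For an orthogonal projection $P$ and $r>0$, let $\hat\rho(P,r)$ solve the convex problem
\begin{equation}\label{tikhonov}
\min_{A\in\hs}\ \mathcal L_n(A)+\frac\alpha r\|AP\|_2^2,
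\qquad
\mathcal L_n(A)=\frac1{N\tau}\sum_{t\in\mathcal T}\sqrt{1+\|X_{t+1}-AX_t\|^2}.
\end{equation}
Large responses have bounded influence on this loss, while regressors keep their full leverage up to the high level $\tau$.

\begin{proposition}\label{p:oracle}
Let $0<\eta<1$. There are $K$ and $C_1$ such that, for all large $n$ and every model in $\mathcal M$, the following holds with probability at least $1-\eta$. Simultaneously for all $P$ and $r$ satisfying
\begin{equation}\label{admissible}
\sR_\alpha\le4(\sR+\alpha P),\qquad r\ge C_1\big(\tau^{-1}+\alpha\|\rho P\sR_\alpha^{-1/2}\|_2\big),
\end{equation}
problem \eqref{tikhonov} has a unique solution, and $\|(\hat\rho(P,r)-\rho)\sR_\alpha^{1/2}\|_2\le r$.
\end{proposition}

The choice $P=I$ suffices for $\beta<1/2$. For smoother $\rho$ we remove the penalty from the leading eigenspace of $\sQ$, which we estimate from residuals. Put
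\[
r_l=\sqrt\alpha\,\big\{K'\delta+(B^2\sqrt\alpha)^{l+1}\big\},\qquad \hat\rho_0=\hat\rho(I,r_0).
\]
Call a time $t$ \emph{calm} if $\max_{0\le j\le J}\|X_{t-j}\|\le B$. For $l=1,\dots,l_*$, let $\mathcal T_l$ consist of the first $n_1=\lfloor n_0/2\rfloor$ calm times $t$ with $\{t-J,\dots,t+1\}\subset\mathcal I_l$, and define
\[
\hat\sC_l=\frac1{n_1}\sum_{t\in\mathcal T_l}\psi(X_{t+1}-\hat\rho_{l-1}X_t)^{\otimes2},
\qquad
\hat\sR_l=\sum_{j\ge0}\hat\rho_{l-1}^{\,j}\,\hat\sC_l\,\hat\rho_{l-1}^{\,*j}.
\]
Let $\hat\sQ_l$ be $\hat\sR_l$ or $\hat\sC_l$, according to the choice of $\sQ$. Let $P_l$ be its spectral projection on $[0,\alpha]$, and set $\hat\rho_l=\hat\rho(P_l,r_l)$. Any stage that is not well defined returns $0$. Our estimator is $\hat\rho=\hat\rho_{l_*}$.

The main result shows that $\hat\rho$ is minimax optimal. The exponent $s=0$ gives the estimation error, and $s=1/2$ gives the analogue of the prediction error.

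\begin{theorem}\label{th:main}
Let $0<\eta<1$, $0\le s\le1/2$ and $2\le p\le\infty$.
\begin{enumerate}
\item[(i)] There are $K$, $K'$ and $C$ such that, for all large $n$,
\[
\sup_{\mathcal M}\Prob\Big(\|(\hat\rho-\rho)\sR^s\|_p^2>C\alpha^{2s}\delta^2\Big)\le\eta .
\]
\item[(ii)] Suppose that $L$ exceeds a constant depending only on $\beta$ and $a$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde\rho$ based on $X_1,\dots,X_n$,
\[
\sup_{\mathcal M}\Prob\Big(\|(\tilde\rho-\rho)\sR^s\|_p^2\ge c\,\alpha^{2s}\delta^2\Big)\ge1-\eta .
\]
\item[(iii)] If $h(x)\asymp x^{-\kappa}$ on $[1,\infty)$, then
\begin{equation}\label{rate}
\alpha^{2s}\delta^2\asymp n^{-\frac{4a(b+s)}{\kappa a(2b+1)+2}},
\qquad b=\min(\beta,\beta_\kappa),\qquad \beta_\kappa=\frac{2+\kappa}{4-2\kappa},
\end{equation}
with the convention $\beta_2=\infty$.
\end{enumerate}
\end{theorem}

For $\kappa=2$, \eqref{rate} is the familiar rate of statistical inverse learning \cite{BM}, here obtained without a fourth moment for $\|\varepsilon_0\|$. For every $\kappa<2$ it is polynomially faster. As $\kappa\to0$, the prediction rate approaches $n^{-2a\min(\beta+1/2,1)}$, the rate found in \cite{cui} for ridge regression on noiseless data.

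\begin{remark}[Saturation]
The threshold $\beta_\kappa$ does not depend on the spectrum, and it is due entirely to $\sQ$ being unknown. Indeed, suppose that $\sQ$ is known and delete the term $i^{1-a}/n$ from \eqref{balance}. The proof of Proposition \ref{p:oracle} is unchanged. Taking $P$ to be the spectral projection of $\sQ$ on $[0,\alpha]$ and $r=K'\sqrt\alpha\,\delta$ gives \eqref{rate} with $b=\beta$, for every $\beta$. Case I in the proof of (ii), where $\sQ$ is fixed, shows that this is optimal.
\end{remark}

\begin{remark}[Scope]
The theorem concerns fully observed curves and symmetric innovations. The tuning depends on $h,\beta,a,L$ and $\eta$. We do not address adaptation or sparse sampling.
\end{remark}

We close the section with two families of innovations to which the theorem applies.

\begin{example}[Independent size and shape]
Let $\varepsilon_0=\xi\Theta$, where $\Theta$ is a symmetric random unit vector independent of $\xi$, with $\E\langle\Theta,u\rangle^6\le L(\E\langle\Theta,u\rangle^2)^3$ for all $u$. Then $\psi(\varepsilon_0/x)=\min(1,\xi/x)\Theta$, so Condition \ref{c:tail} holds with $\sC=\E\Theta^{\otimes2}$. If $\E\xi^2<\infty$, the covariance of $X_0$ is $\sR_0=(\E\xi^2)\sR$. The source condition with $\sQ=\sR$ and $\beta=1$ is then the Hilbert--Schmidt source condition of \cite{CP}. For $\beta=a=1$, the minimax order of $\|\hat\rho-\rho\|_2^2$ is
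\[
\begin{cases}
n^{-1/2}&\text{if }\E\xi^2<\infty,\\
n^{-4/(3\kappa+2)}&\text{if }\Prob(\xi>x)\asymp x^{-\kappa},\ 2/3\le\kappa<2,\\
n^{-1}&\text{if }\Prob(\xi>x)\asymp x^{-\kappa},\ 0<\kappa\le2/3.
\end{cases}
\]
\end{example}

\begin{example}[Elliptical innovations]\label{ex:ell}
Let $\varepsilon_0=\zeta G$, where $G$ is centred Gaussian with covariance $\Gamma$ of rank at least $13$, and $\zeta>0$ is independent of $G$ with $\E\min(1,\zeta^2/x^2)\asymp h(x)$ for $x>0$. This covers Gaussian, Student and elliptical stable innovations. By Lemma \ref{l:ell} below, Condition \ref{c:tail} holds, and the source condition with $\sQ=\sC$ reads $\rho=w\Gamma^\beta$, up to the value of $L$. For Brownian $G$ we have $a=2$. If $\beta=3/2$, the squared error is of order $n^{-2/3}$ in the Gaussian case and $n^{-6/5}$ in the Cauchy case $\kappa=1$. In the latter case, a larger $\beta$ does not improve the minimax rate over $\mathcal M$.
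\end{example}

\section{Proofs of formal statements}

The constants $c,C>0$ depend only on $h,\beta,a,L$, and $C_\eta$ may also depend on $\eta$. They do not depend on $K$ or $K'$. We always take $n$ large. The threshold for $n$ and all $o(\cdot)$ terms are uniform over $\mathcal M$, but may depend on $\eta,K,K'$. We write
\[
T=\sR_\alpha^{-1/2},\qquad \tn{D}=\|D\sR_\alpha^{1/2}\|_2,\qquad
\varepsilon_t^{[x]}=\varepsilon_t\mathbf 1\{\|\varepsilon_t\|\le x\},\qquad
\mathcal F_t=\sigma(\varepsilon_j:j\le t).
\]
Note that $\|D\|_\infty\le\alpha^{-1/2}\tn D$ and $B=n^{o(1)}$.

\begin{lemma}\label{l:basic}
The following hold on $\mathcal M$.
\begin{enumerate}
\item[(a)] For $x\ge1$ and any bounded operator $W$ from $\hilbert$ to a Hilbert space, $\Prob(\|\varepsilon_0\|>x)\le Lh(x)$ and
\[
\E\|W\varepsilon_0^{[x]}\|^2\le Lx^2h(x)\|W\sC^{1/2}\|_2^2,\qquad
\E\|W\varepsilon_0^{[x]}\|^4\le Lx^4h(x)\|W\sC^{1/2}\|_2^4 .
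\]
For $x\ge C$, also $\E\|W\varepsilon_0^{[x]}\|^2\ge cx^2h(x)\|W\sC^{1/2}\|_2^2$.
\item[(b)] $\|\rho^j\|_\infty\le Ce^{-cj}$, $\ \E\|X_0\|^{\kappa/4}\le C$, and $\tr(\sC\sC_\alpha^{-1})\le\tr(\sR\sR_\alpha^{-1})\le Ck$.
\item[(c)] $n^c\le k\le n^{1-c}$, $\ \delta\le n^{-c}$, and $nh(1/(\sqrt\alpha\,\delta))\asymp k$. Moreover $\tau^{-1}\asymp\sqrt\alpha\,\delta$, with constants depending on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Summing Condition \ref{c:tail} over an orthonormal basis gives $\Prob(\|\varepsilon_0\|>x)\le\E\|\psi(\varepsilon_0/x)\|^2\le Lh(x)$. Next let $W=\langle\cdot,u\rangle$. The upper bounds follow from $|\langle\varepsilon_0^{[x]},u\rangle|\le x|\langle\psi(\varepsilon_0/x),u\rangle|$ and, for the fourth moment, the Cauchy--Schwarz inequality. For $1\le y\le x$,
\[
\langle\psi(\varepsilon_0/y),u\rangle^2\le y^{-2}\langle\varepsilon_0^{[x]},u\rangle^2+\langle\psi(\varepsilon_0/x),u\rangle^2,
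\]
because the two clipped vectors agree when $\|\varepsilon_0\|>x$. By regular variation we may take $y=cx$ with $h(y)\ge2L^2h(x)$ for $x\ge C$. Taking expectations gives the lower bound. For general $W$, sum over the coordinates of $W\varepsilon_0^{[x]}$, using Minkowski's inequality for the fourth moment.

(b) All powers of $\rho$ have norm at most $\sqrt L$, and some power of order at most $4L$ has norm at most $1/2$. This gives the geometric decay. Since $h(x)\le Cx^{-\kappa/2}$, part (a) gives $\E\|\varepsilon_0\|^{\kappa/4}\le C$. The bound for $X_0$ follows by subadditivity of $x\mapsto x^{\kappa/4}$.

In the $j$-th term of the series defining $\sR$, keep the leading $k_j=\lfloor k/(2(j+1)^2)\rfloor$ eigenvalues of $\sC$. The resulting operator has rank at most $k$, so
\[
\sum_{i>k}\lambda_i(\sR)\le\sum_{j\ge0}\|\rho^j\|_\infty^2\,L(k_j+1)^{1-a}\le Ck^{1-a}=Ck\alpha .
\]
Hence $\tr(\sR\sR_\alpha^{-1})\le k+Ck$. The bound for $\sC$ follows from $\lambda_i(\sC)\le\lambda_i(\sR)$.

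(c) As $h(x)\ge\min(1,x^{-2})$, definition \eqref{balance} gives $k\ge nk^{-a(2\beta+1)}$. Thus $k\ge n^c$ and $\delta\le n^{-c}$. The inequality in \eqref{balance} fails at $i=k-1$, and the argument of $h$ changes by a bounded factor between $k-1$ and $k$. So \eqref{doubling} gives $nh(1/(\sqrt\alpha\,\delta))\asymp k$. In particular $k\le Cn\delta^{\kappa/2}\le n^{1-c}$. Finally,
$h(\tau)=1/m\asymp Kh(1/(\sqrt\alpha\,\delta))$, and the last claim follows since $h$ is monotone and regularly varying with negative index.
\end{proof}

From now on, $\Lambda\ge1$ is a constant bounding $\sum_{j\ge0}\|\rho^j\|_\infty$ on $\mathcal M$.

\begin{proof}[Proof of Proposition \ref{p:oracle}]
The main task is to show that, for a suitable $K$ and a constant $c_1\in(0,1]$, with probability at least $1-\eta$,
\begin{equation}\label{growth}
\mathcal L_n(\rho+D)-\mathcal L_n(\rho)\ge c_1\big(\|D\sR^{1/2}\|_2-\tfrac18\tn D\big)-\tau^{-1}\qquad\text{for all }D\in\hs .
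\end{equation}

\emph{Step 1: independent blocks.}
Continue the search for $t_1,\dots,t_N$ along the whole sequence $1,1+m,1+2m,\dots$. By ergodicity it terminates almost surely. By Markov's inequality, it ends within the first $2N$ candidates with probability at least $1-2\Prob(\|X_0\|>B)=1-o(1)$. We may therefore work with this extended definition. The $t_i$ are stopping times with $t_{i+1}\ge t_i+m$. Hence the vectors $(\varepsilon_{t_i+1},\dots,\varepsilon_{t_i+m})$ are independent copies of $(\varepsilon_1,\dots,\varepsilon_m)$. Write
\[
X_{t_i+j}=\rho^jX_{t_i}+U_{ij},\qquad U_{ij}=\sum_{q=1}^j\rho^{j-q}\varepsilon_{t_i+q},\qquad 0\le j<m .
\]
By Lemma \ref{l:basic}(c),
\begin{equation}\label{small}
B/\sqrt\alpha=o(\tau).
\end{equation}

\emph{Step 2: linearization.}
Let $\ell(z)=(1+\|z\|^2)^{1/2}$. Its gradient is odd and has norm at most $1$, and its Hessian is at least $\ell(z)^{-3}I$. Fix $x_0$ with $Lh(x_0)\le1/2$, and let $\chi_t=\mathbf 1\{\|\varepsilon_t\|\le x_0\}$. For some constant $c_0\in(0,1]$,
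\[
\ell(z-y)-\ell(z)+\langle\nabla\ell(z),y\rangle\ge c_0\mathbf 1\{\|z\|\le x_0\}\min(\|y\|^2,\|y\|).
\]
This follows from Taylor's formula if $\|y\|\le1$, and then from convexity in $y$ if $\|y\|>1$. The function $v\mapsto\min(v,\sqrt v)$ is subadditive and at least $\sqrt v-1$. Applying this within each block gives
\begin{equation}\label{linearize}
N\tau\{\mathcal L_n(\rho+D)-\mathcal L_n(\rho)\}\ge-\langle Z,D\rangle_2-N
+c_0\sum_{i=1}^N\Big(\sum_{0\le j<m:\ t_i+j\in\mathcal T}\chi_{t_i+j+1}\|DX_{t_i+j}\|^2\Big)^{1/2},
\end{equation}
where $Z=\sum_{t\in\mathcal T}\nabla\ell(\varepsilon_{t+1})\otimes X_t$.

\emph{Step 3: the linear term.}
We have $|\langle Z,D\rangle_2|\le\|ZT\|_2\tn D$. Since $\{t\in\mathcal T\}\in\mathcal F_t$ and the innovations are symmetric, $Z$ is a sum of martingale differences. If $t_i+j\in\mathcal T$, every innovation in $U_{ij}$ has norm at most $x=2\Lambda\tau$, and so equals its truncation at $x$. The truncated innovations are independent and centred. Lemma \ref{l:basic}(a) therefore gives
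\[
\E\big[\|TX_{t_i+j}\|^2\mathbf 1\{t_i+j\in\mathcal T\}\big]
\le2Lx^2h(x)\|T\sR^{1/2}\|_2^2+2\alpha^{-1}B^2\|\rho^j\|_\infty^2 .
\]
Sum over $i,j$ and use $mh(x)\le1$, Lemma \ref{l:basic}(b) and \eqref{small}. This yields
\begin{equation}\label{score}
\E\|ZT\|_2^2\le CNk\tau^2 .
\end{equation}

\emph{Step 4: the contribution of one block.}
Now let $x=\tau/(2\Lambda)$, so that $mh(x)\asymp1$. Let $E_i$ be the event that $\|\varepsilon_{t_i+q}\|\le x$ for $1\le q\le m$. Then $\Prob(E_i)\ge(1-C/m)^m\ge c$. On $E_i$ we have $\|X_{t_i+j}\|\le\Lambda B+\tau/2\le\tau$, so the whole block lies in $\mathcal T$. Put
\[
V_{ij}=\mathbf 1_{E_i}\chi_{t_i+j+1}U_{ij},\qquad \pi_i(D)=\Big(\sum_{j<m}\|DV_{ij}\|^2\Big)^{1/2}.
\]
The seminorms $\pi_i$ are i.i.d. By the triangle inequality and \eqref{small}, the $i$-th square root in \eqref{linearize} is at least
\begin{equation}\label{initial}
\pi_i(D)-\sqrt L\,B\|D\|_\infty\ge\pi_i(D)-o(\tau)\tn D .
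\end{equation}

Let $d=\|D\sR^{1/2}\|_2$. Given $E_1$, the innovations in the first block are i.i.d.\ and symmetric. Their moments are within a factor $2$ of those of $\varepsilon_0^{[x]}$. Also, $\chi_{t_1+j+1}$ is conditionally independent of $U_{1j}$, with mean at least $1/2$. By Lemma \ref{l:basic}(a),
\[
\E[\pi_1(D)^2\mid E_1]\ge cx^2h(x)\sum_{j<m}\sum_{q<j}\|D\rho^q\sC^{1/2}\|_2^2
\ge c\tau^2\sum_{q<m/4}\|D\rho^q\sC^{1/2}\|_2^2
\ge c\tau^2\big(d^2-o(1)\tn D^2\big).
\]
The last step uses $e^{-cm}/\alpha\to0$.

For the fourth moment, note that $\pi_1(D)\le\|\sum_{q=1}^{m-1}M_q\|$, where
$M_q=(\mathbf 1\{j\ge q\}D\rho^{j-q}\varepsilon_{t_1+q})_{j<m}\in\hilbert^m$.
Independent symmetric vectors satisfy
$\E\|\sum_qM_q\|^4\le3(\sum_q\E\|M_q\|^2)^2+\sum_q\E\|M_q\|^4$.
Hence Lemma \ref{l:basic}(a) gives, for every bounded $D$,
\begin{equation}\label{fourth}
\E[\pi_1(D)^4\mid E_1]\le C\big\{(mx^2h(x))^2+mx^4h(x)\big\}d^4\le C\tau^4d^4 .
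\end{equation}
By H\"older's inequality, $\E\pi\ge(\E\pi^2)^{3/2}(\E\pi^4)^{-1/2}$ for any nonnegative $\pi$. Thus $\E\pi_1(D)\ge c_2\tau d$ whenever $d\ge\tn D/16$, for a constant $c_2\in(0,1]$. In all cases,
\begin{equation}\label{mean}
\E\pi_1(D)\ge c_2\tau\big(d-\tfrac1{16}\tn D\big).
\end{equation}

\emph{Step 5: uniformity in $D$.}
Two Gaussian averages reduce the problem to a scalar one. Let $g_{ij}$ be independent standard normal variables, independent of the data, and let $Y_i=\sum_{j<m}g_{ij}V_{ij}$. Write $\E_g$ for expectation over the $g_{ij}$. A centred Gaussian vector $G$ satisfies $\E\|G\|^4\le3(\E\|G\|^2)^2$, so
\[
\tfrac12\pi_i(D)\le\E_g\|DY_i\|\le\pi_i(D).
\]
Define
\[
\Xi=\sup_{\|T^{-1}u\|\le1}\Big|\sum_{i=1}^N\big(|\langle u,Y_i\rangle|-\E|\langle u,Y_i\rangle|\big)\Big| .
\]
Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}, followed by \eqref{fourth} with $D=T$, give
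\begin{equation}\label{xi}
\E\,\Xi\le4\big(N\E\|TY_1\|^2\big)^{1/2}=4\big(N\E\pi_1(T)^2\big)^{1/2}\le C\tau\sqrt{Nk}.
\end{equation}
For any $u\in\hilbert$, the sum in the definition of $\Xi$ is at most $\Xi\|T^{-1}u\|$ in absolute value. Given $D\in\hs$, integrate this bound over $u$ against the centred Gaussian law with covariance $D^*D$. Under that law, $|\langle u,y\rangle|$ has mean $\sqrt{2/\pi}\,\|Dy\|$, and $\|T^{-1}u\|$ has mean at most $\tn D$. Therefore
$\sum_i\|DY_i\|\ge N\E\|DY_1\|-2\,\Xi\tn D$.
Applying $\E_g$ gives
\begin{equation}\label{uniform}
\sum_{i=1}^N\pi_i(D)\ge\tfrac12N\E\pi_1(D)-2(\E_g\Xi)\tn D\qquad\text{for all }D\in\hs .
\end{equation}

Put $c_1=c_0c_2/2$. Combining \eqref{linearize}, \eqref{initial}, \eqref{mean} and \eqref{uniform},
\[
\mathcal L_n(\rho+D)-\mathcal L_n(\rho)\ge c_1\big(d-\tfrac1{16}\tn D\big)-\tau^{-1}
-\Big(\frac{\|ZT\|_2+2\E_g\Xi}{N\tau}+o(1)\Big)\tn D .
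\]
By \eqref{score} and \eqref{xi}, the random fraction has mean at most $CK^{-1/2}$. For $K$ large, it is below $c_1/32$ with probability at least $1-\eta/2$. This proves \eqref{growth}.

\emph{Step 6: conclusion.}
Assume \eqref{growth} and \eqref{admissible}, with $C_1=16/c_1$. Let $\tn D=r$. Then $d\ge d^2/r$ and $d^2+\alpha\|DP\|_2^2\ge r^2/4$. The objective \eqref{tikhonov} at $\rho+D$ exceeds its value at $\rho$ by at least
\[
\frac{c_1d^2}r-\frac{c_1r}8-\frac1\tau+\frac\alpha r\big(\|DP\|_2^2+2\langle\rho P,D\rangle_2\big)
\ge\frac{c_1r}8-\frac1\tau-2\alpha\|\rho PT\|_2>0 .
\]
The objective is convex and continuous, and the ball $\{\tn D\le r\}$ is weakly compact. So minimizers exist and all lie in this ball. By strict convexity of $\ell$ and of the squared norm, the difference $D'$ of two minimizers satisfies $D'P=0$ and $D'X_t=0$ for $t\in\mathcal T$. The objective is then constant in the direction $D'$. As the set of minimizers is bounded, $D'=0$.
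\end{proof}

The next two lemmas control the projections $P_l$.

\begin{lemma}\label{l:scatter}
Let $1\le l\le l_*$ and $0<\eta<1$. Outside an event of probability at most $\eta$, the bound $\tn{\hat\rho_{l-1}-\rho}\le r_{l-1}$ implies that $\hat\sQ_l$ is well defined and
\[
\big\|\sQ_\alpha^{-1/2}(\hat\sQ_l-\sQ)\sQ_\alpha^{-1/2}\big\|_\infty\le C_\eta\big(\sqrt{k/n}+Br_{l-1}/\sqrt\alpha\big)=o(1).
\]
\end{lemma}

\begin{proof}
The right-hand side is $o(1)$ by Lemma \ref{l:basic}(c). A given time fails to be calm with probability at most $C(J+1)B^{-\kappa/4}=o(1)$. So $\mathcal T_l$ exists with probability $1-o(1)$. Continuing the search beyond $\mathcal I_l$ if needed, as in Step 1, we may treat $\varepsilon_{t+1}$, $t\in\mathcal T_l$, as $n_1$ independent copies of $\varepsilon_0$. Put
\[
\tilde\sC=\frac1{n_1}\sum_{t\in\mathcal T_l}\psi(\varepsilon_{t+1})^{\otimes2},\qquad
\tilde\sR=\sum_{j\ge0}\rho^j\tilde\sC\rho^{*j}.
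\]

We use the following case of \cite[Theorem 2]{AZ}. Let $Y_1,\dots,Y_\nu$ be i.i.d.\ centred vectors in a Euclidean space, with covariance $\Sigma$. Suppose that $\|\Sigma\|_\infty=1$ and $\E\langle Y_1,u\rangle^6\le L'\langle\Sigma u,u\rangle^3$ for all $u$. Then there is $C'$, depending only on $L'$, such that
\[
\E\Big\|\frac1\nu\sum_iY_i^{\otimes2}-\Sigma\Big\|_\infty\le C'\sqrt{\frac{\tr\Sigma}\nu}\qquad\text{whenever }\nu\ge C'\tr\Sigma .
\]
Apply this to finite-dimensional projections of $\sC_\alpha^{-1/2}\psi(\varepsilon_{t+1})$, with an independent random sign appended as an extra coordinate. The covariance then has norm $1$ and trace at most $Ck=o(n)$. The moment assumption follows from Condition \ref{c:tail} at $x=1$. Let the dimension grow and use Markov's inequality. With probability at least $1-\eta/3$, we get $\pm(\tilde\sC-\sC)\le C_\eta\sqrt{k/n}\,\sC_\alpha$. Since $\sum_j\rho^j\rho^{*j}\le LI$, this implies
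\begin{equation}\label{oraclescatter}
\pm(\tilde\sR-\sR)\le C_\eta\sqrt{k/n}\,\sR_\alpha .
\end{equation}

It remains to account for the use of residuals. Let $A=\hat\rho_{l-1}$ and $D=A-\rho$; both are $\mathcal F_{ln_0}$-measurable. Write $\hat\sC_l=\hat F\hat F^*$ and $\tilde\sC=\tilde F\tilde F^*$. Here $\hat F,\tilde F:\mathbb R^{n_1}\to\hilbert$ have columns $n_1^{-1/2}\psi(\varepsilon_{t+1}-DX_t)$ and $n_1^{-1/2}\psi(\varepsilon_{t+1})$, respectively. Then
\[
\|\hat F-\tilde F\|_2^2\le\frac1{n_1}\sum_{t:\ \{t-J,\dots,t+1\}\subset\mathcal I_l}\mathbf 1\{t\text{ is calm}\}\|DX_t\|^2 .
\]
At a calm time, $X_t=\sum_{j<J}\rho^j\varepsilon_{t-j}^{[2\Lambda B]}+\rho^JX_{t-J}$, and the last term has norm at most $Ce^{-cJ}B\le\sqrt\alpha$. The innovations in this sum are independent of $\mathcal F_{ln_0}$. By Lemma \ref{l:basic}(a), the right-hand side of the display has conditional mean at most $CB^2\tn D^2$. Thus $\|\hat F-\tilde F\|_2\le C_\eta B\tn D$ outside a further event of probability $\eta/3$.

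Now assume $\tn D\le r_{l-1}$, so that $\|D\|_\infty=o(1)$. The identity $A^j=\rho^j+\sum_{i<j}A^{j-1-i}D\rho^i$, applied to partial sums, gives $\sum_j\|A^j\|_\infty\le2\Lambda$. Hence $\hat\sR_l=\hat{\mathbf F}\hat{\mathbf F}^*$ and $\tilde\sR=\tilde{\mathbf F}\tilde{\mathbf F}^*$, with the row operators $\hat{\mathbf F}=(A^j\hat F)_{j\ge0}$ and $\tilde{\mathbf F}=(\rho^j\tilde F)_{j\ge0}$. By \eqref{oraclescatter}, $\|T\tilde{\mathbf F}\|_\infty\le2$. The same identity and Young's convolution inequality give
\[
\|\hat{\mathbf F}-\tilde{\mathbf F}\|_2\le2\Lambda\big(\|\hat F-\tilde F\|_2+\|D\tilde{\mathbf F}\|_2\big)\le C_\eta Br_{l-1}.
\]
Consequently $\|T(\hat\sR_l-\tilde\sR)T\|_\infty\le4z+z^2$, with $z=C_\eta Br_{l-1}/\sqrt\alpha=o(1)$. Together with \eqref{oraclescatter}, this proves the claim for $\sQ=\sR$. For $\sQ=\sC$, use $\hat F,\tilde F,\sC_\alpha^{-1/2}$ in place of $\hat{\mathbf F},\tilde{\mathbf F},T$ in the last step.
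\end{proof}

\begin{lemma}\label{l:perturb}
Let $\hat\sQ\ge0$ be compact, and suppose that $\mathscr E=\sQ_\alpha^{-1/2}(\hat\sQ-\sQ)\sQ_\alpha^{-1/2}$ satisfies $\|\mathscr E\|_\infty\le\theta\le1/2$. Let $P$ be the spectral projection of $\hat\sQ$ on $[0,\alpha]$. Then
\[
\sR_\alpha\le4(\sR+\alpha P),\qquad \|\sQ^\beta P\|_\infty\le C(\alpha^\beta+\theta\sqrt\alpha).
\]
\end{lemma}

\begin{proof}
We have $\alpha I\le\hat\sQ+\alpha P\le\frac32\sQ+\frac\alpha2I+\alpha P$. Since $\sQ\le\sR$, it follows that $\alpha I\le3\sR+2\alpha P$. This gives the first claim.

Let $\phi(\gamma)=\|\sQ_\alpha^\gamma P\|_\infty$. From $\sQ_\alpha\le2\hat\sQ_\alpha$ we get $\phi(1/2)\le2\sqrt\alpha$. Jensen's inequality then gives $\phi(\gamma)\le(4\alpha)^\gamma$ for $0\le\gamma\le1/2$. For $\gamma<0$, clearly $\phi(\gamma)\le\alpha^\gamma$. For $\gamma>1/2$, since $P$ commutes with $\hat\sQ$,
\[
\sQ_\alpha^\gamma P=(\sQ_\alpha^{\gamma-1}P)(\hat\sQ_\alpha P)-\sQ_\alpha^{\gamma-1/2}\,\mathscr E\,\sQ_\alpha^{1/2}P .
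\]
Hence $\phi(\gamma)\le2\alpha\,\phi(\gamma-1)+2(L+1)^{\gamma-1/2}\theta\sqrt\alpha$. Iterating from $\gamma=\beta$ gives the second claim, as $\|\sQ^\beta P\|_\infty\le\phi(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Apply Proposition \ref{p:oracle}, which fixes $K$, and Lemma \ref{l:scatter} for $l=1,\dots,l_*$, each with failure probability $\eta/(l_*+1)$. We work on the intersection of the good events and show by induction that $\tn{\hat\rho_l-\rho}\le r_l$. It suffices to check \eqref{admissible} at each stage. Recall that $\tau^{-1}\asymp\sqrt\alpha\,\delta$.

At stage $0$ we have $P=I$. Since $\sR_\alpha^{-1}\le\sQ_\alpha^{-1}$,
\[
\alpha\|\rho T\|_2\le L\alpha\|\sQ^\beta\sQ_\alpha^{-1/2}\|_\infty\le C\sqrt\alpha\,\alpha^{\min(\beta,1/2)}\le C\sqrt\alpha\,(\delta+\sqrt\alpha).
\]
So \eqref{admissible} holds with $r=r_0$ if $K'$ is large enough.

At stage $l\ge1$, Lemmas \ref{l:scatter} and \ref{l:perturb} give the first part of \eqref{admissible} for $P_l$. Since $\delta^2=\alpha^{2\beta}+\alpha k/n$, they also give
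\begin{align*}
\alpha\|\rho P_lT\|_2&\le L\sqrt\alpha\,\|\sQ^\beta P_l\|_\infty\le C_\eta\sqrt\alpha\,(\delta+Br_{l-1})\\
&=C_\eta\sqrt\alpha\,\big\{(1+K'B\sqrt\alpha)\,\delta+B^{-1}(B^2\sqrt\alpha)^{l+1}\big\}.
\end{align*}
Here $B\sqrt\alpha\to0$ and $B\to\infty$, while $C_\eta$ does not depend on $K'$. So \eqref{admissible} holds with $r=r_l$ if $K'$ is large enough.

Finally, $(l_*+1)/2>\beta$ gives $(B^2\sqrt\alpha)^{l_*+1}=o(\alpha^\beta)$. Therefore
\[
\|(\hat\rho-\rho)\sR^s\|_p\le\tn{\hat\rho-\rho}\,\|T\sR^s\|_\infty\le r_{l_*}\alpha^{s-1/2}\le(K'+1)\alpha^s\delta .\qedhere
\]
\end{proof}

The lower bound uses elliptical innovations.

\begin{lemma}\label{l:ell}
In the setting of Example \ref{ex:ell}, Condition \ref{c:tail} holds and $\sC\asymp\Gamma$. The constants depend only on those in the assumption on $\zeta$, an upper bound for $\tr\Gamma$ and a lower bound for $\lambda_{13}(\Gamma)$. Every eigenvector of $\Gamma$ is an eigenvector of $\sC$.
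\end{lemma}

\begin{proof}
In this proof, constants depend only on the quantities just listed. We have $\psi(\varepsilon_0/x)=\min(1,\zeta\|G\|/x)\,G/\|G\|$. Condition on $G$ and use \eqref{doubling}. For $q\in\{2,6\}$ this gives
\[
\E\langle\psi(\varepsilon_0/x),u\rangle^q\le Ch(x)\,\E\big[\langle G,u\rangle^q\max(1,\|G\|^{-q})\big]\le Ch(x)\langle\Gamma u,u\rangle^{q/2}.
\]
The last step uses the Cauchy--Schwarz inequality and $\E\|G\|^{-12}\le C$, which holds because $\|G\|^2$ dominates $\lambda_{13}(\Gamma)$ times a chi-squared variable with $13$ degrees of freedom. Similarly,
\[
\E\langle\psi(\varepsilon_0/x),u\rangle^2\ge ch(x)\,\E\frac{\langle G,u\rangle^2}{1+\|G\|^2}
\ge ch(x)\frac{(\E|\langle G,u\rangle|)^2}{1+\tr\Gamma}\ge ch(x)\langle\Gamma u,u\rangle .
\]
Taking $x=1$ shows that $\sC\asymp\Gamma$, and Condition \ref{c:tail} follows. The reflection that reverses an eigenvector of $\Gamma$ preserves the law of $\varepsilon_0$, so it commutes with $\sC$. This proves the last claim.
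\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
It suffices to treat $p=\infty$.

\emph{The models.}
Take orthogonal subspaces $V$ and $V'$ of dimensions $k$ and $13$, and orthonormal vectors $e,f\in V'$. Let $\Gamma_0$ equal $\alpha I$ on $V$, $I$ on $V'$, and $0$ on their orthogonal complement. Then $\tr\Gamma_0\le14$. Choose a $1/2$-separated set $\mathcal V$ of at least $2^{k-1}$ unit vectors in $V$. One is obtained by lifting a maximal $1/2$-separated subset of the unit ball of $\mathbb R^{k-1}$ to a hemisphere.

Let $\gamma\in(0,1)$ be a small constant and $\vartheta=\gamma\delta$. For $v\in\mathcal V$ put
\[
f_v=\sqrt{1-\vartheta^2}\,f+\vartheta v,\qquad\rho_v=e\otimes f_v,\qquad\varepsilon_t=\xi_tG_t .
\]
The $\xi_t$ are copies of $\xi$, the $G_t$ are centred Gaussian with covariance $\Gamma_v$, and all are independent. The choice of $\Gamma_v$ depends on which term dominates $\delta^2=\alpha^{2\beta}+\alpha k/n$.
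\begin{itemize}
\item \emph{Case I:} $\delta^2\le2\alpha^{2\beta}$. Take $\Gamma_v=\Gamma_0$.
\item \emph{Case II:} otherwise, so that $\delta^2\le2\alpha k/n$. Take $\Gamma_v=O_v\Gamma_0O_v^*$, where $O_v$ is the rotation in the plane of $f$ and $v$ that maps $f$ to $f_v$.
\end{itemize}

We check that these models lie in $\mathcal M$ once $L$ exceeds a constant depending on $\beta$ and $a$. By Lemma \ref{l:ell}, Condition \ref{c:tail} holds with an absolute constant. The scatter operator $\sC_v$ has $13$ eigenvalues of order $1$, has $k$ of order $k^{-a}$, and has no other nonzero ones. This gives Condition \ref{c:decay}.

Since $\rho_v^2=0$, we have $\sum_j\|\rho_v^j\|_\infty^2=2$ and $\sR_v=\sC_v+\langle\sC_vf_v,f_v\rangle e^{\otimes2}$. So $\sR_v$ and $\sC_v$ agree on $W=V\oplus\mathbb Rf$, leave it invariant, and are at least $c\alpha I$ there. Thus $\rho_v=w\sQ_v^\beta$ with $w=e\otimes\sC_v^{-\beta}f_v$, the inverse being taken on $W$. In Case I, $\|w\|_2\le C(1+\vartheta\alpha^{-\beta})\le C$. In Case II, $f_v$ is an eigenvector of $\sC_v$ with eigenvalue of order $1$, so again $\|w\|_2\le C$. These two bounds depend only on $\beta$, and they give Condition \ref{c:source}.

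\emph{Separation.}
Let $\Pi$ be the projection onto $W$. For every operator $A$ and all $v\ne v'$ in $\mathcal V$,
\begin{equation}\label{separation}
\|(A-\rho_v)\sR_v^s\|_\infty\ge c\alpha^s\|(A-\rho_v)\Pi\|_\infty,\qquad
\|(\rho_v-\rho_{v'})\Pi\|_\infty\ge\vartheta/2 .
\end{equation}

\emph{Information.}
Let $G_t'$ be the component of $G_t$ orthogonal to $e$. Then $X_t=\xi_t(G_t'+y_te)$, where
\[
y_t=\langle G_t,e\rangle+\frac{\xi_{t-1}}{\xi_t}\langle f_v,G_{t-1}'\rangle .
\]
The variables $\langle G_t,e\rangle$ are standard normal and independent of everything else. We may give the statistician $(\xi_t,G_t')_{0\le t\le n}$ and $(y_t)_{1\le t\le n}$, since these determine the sample. Call their joint law $\Prob_v$.

Define a reference law $\Prob_*$ as follows. The pairs $(\xi_t,G'_t)$ are generated as above, but from $\Gamma_0$. Given these, the $y_t$ are independent normal variables with means $\sqrt{1-\vartheta^2}\,(\xi_{t-1}/\xi_t)\langle f,G_{t-1}'\rangle$ and variances $1+z_t^2$, where $z_t^2=3\alpha\vartheta^2\xi_{t-1}^2$.

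We bound the Kullback--Leibler divergence by the chain rule. Each $G_t'$ contributes $0$ in Case I. In Case II it contributes
\[
\tfrac12\vartheta^2(\alpha^{-1}+\alpha-2)\le\gamma^2k/n .
\]
The conditional means of $y_t$ under $\Prob_v$ and $\Prob_*$ differ by $\mu_t=\vartheta(\xi_{t-1}/\xi_t)\langle v,G'_{t-1}\rangle$. We have $\langle\Gamma_vv,v\rangle=\alpha$ in Case I, and $\langle\Gamma_vv,v\rangle\le\alpha+\vartheta^2\le3\alpha$ in Case II. As $\xi_t\ge1$, it follows that $\E_v[\mu_t^2\mid\xi_{t-1},\xi_t]\le z_t^2$. Hence $y_t$ contributes
\[
\tfrac12\E_v\Big[\log(1+z_t^2)+\frac{1+\mu_t^2}{1+z_t^2}-1\Big]\le\tfrac12\E\log(1+3\alpha\vartheta^2\xi^2).
\]
The elementary bound $\log(1+y^2)\le2\sum_{j\ge0}\min(1,4^{-j}y^2)$ and regular variation show that, for large $x$,
\[
\E\log(1+\xi^2/x^2)\le2\sum_{j\ge0}h(2^jx)\le Ch(x).
\]
Using regular variation once more, and then \eqref{balance}, we obtain for fixed $\gamma$ and large $n$
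\[
\mathrm{KL}(\Prob_v\,\|\,\Prob_*)\le2\gamma^2k+Cn\,h\Big(\frac1{\gamma\sqrt{3\alpha}\,\delta}\Big)
\le2\gamma^2k+C\gamma^\kappa n\,h\Big(\frac1{\sqrt\alpha\,\delta}\Big)\le C\gamma^\kappa k .
\]

By Fano's inequality, any rule for identifying $v$ errs, for some $v\in\mathcal V$, with probability at least
\[
1-\frac{C\gamma^\kappa k+\log2}{(k-1)\log2}.
\]
This exceeds $1-\eta$ for small $\gamma$ and large $n$. Apply it to the rule that minimizes $\|(\tilde\rho-\rho_v)\Pi\|_\infty$ over $v$. By \eqref{separation}, whenever this rule errs we have $\|(\tilde\rho-\rho_v)\sR_v^s\|_\infty\ge c\gamma\alpha^s\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
By Lemma \ref{l:basic}(c),
\[
\alpha\delta^2=k^{-a(2\beta+1)}+k^{1-2a}/n\asymp(k/n)^{2/\kappa}.
\]
After division by $(k/n)^{2/\kappa}$, both terms of the sum are decreasing powers of $k$. Hence
\[
k\asymp\max\Big(n^{\frac2{\kappa a(2\beta+1)+2}},\ n^{\frac{2-\kappa}{\kappa(2a-1)+2}}\Big).
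\]
Since $2\beta_\kappa+1=4/(2-\kappa)$, the second exponent is the first one evaluated at $\beta=\beta_\kappa$. Therefore $k\asymp n^{2/(\kappa a(2b+1)+2)}$ and $\alpha\delta^2\asymp(k/n)^{2/\kappa}\asymp k^{-a(2b+1)}$. It follows that $\alpha^{2s}\delta^2\asymp k^{-2a(b+s)}$, which is \eqref{rate}.
\end{proof}

\end{document}
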